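\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[cm]{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\GC}{\Gamma_{\mathrm C}}
\newcommand{\GD}{\Gamma_{\mathrm D}}
\newcommand{\kN}{\kappa_{\mathrm N}}
\newcommand{\kT}{\kappa_{\mathrm T}}
\newcommand{\I}{\mathcal I}
\newcommand{\Wa}{\mathscr W}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\begin{center}
\Large\bfseries Controllability of adhesive delamination\\ by remote loading, without ruptures
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\begin{minipage}{15.5cm}\small
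\noindent\textbf{Abstract}: Rate-independent delamination of a homogeneous linearly elastic body in unilateral adhesive contact is considered, with a uniformly convex cohesive energy and a smooth contact zone. The total energy is nonconvex, and one loading may admit a continuum of responses with sudden ruptures. We show that the process can nevertheless be controlled from an arbitrarily small remote part of the boundary, provided the size of the loading is not restricted. In two and three dimensions, with or without a gradient term, the closure of the set of attainable delamination histories consists precisely of the nonincreasing histories which are stable at zero load. Each is approximated by loadings with exactly one local solution. This solution is Lipschitz in time and locally Lipschitz in the adhesive parameters, and the fractional-step scheme converges to it with order one. In two dimensions, with a gradient term, a quadratic cohesive energy and smooth parameters, the control can be made exact away from the ends of the contact arc. Finitely many scalar inputs then reach an open set of terminal states around any smooth, partially debonded, strictly stable state satisfying the natural boundary condition.

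\medskip
\noindent\textbf{Keywords}: rate-independent systems, delamination, Signorini contact, local solutions, approximate and exact controllability, Runge approximation, fractional-step time discretization.

\medskip
\noindent\textbf{AMS Classification}: 35Q74, 49J40, 74M15, 74R20, 93B05.
\end{minipage}
\end{center}

\section{Introduction}

Quasistatic models of debonding couple an equilibrium condition for a displacement $u$ with a flow rule for the fraction $z$ of intact bonds,
\begin{equation}\label{biot}
\partial_u\mathscr E(w(t),u,z)\ni0,\qquad
\partial\mathscr R(\dot z)+\partial_z\mathscr E(w(t),u,z)\ni0 .
\end{equation}
Here $w$ is a prescribed boundary displacement and the dissipation potential $\mathscr R$ is positively $1$-homogeneous. The stored energy $\mathscr E$ is convex in $u$ and in $z$ separately, but not jointly. Solutions may therefore jump, and \eqref{biot} does not decide when. Energetic solutions, vanishing-viscosity limits and limits of alternating minimization can all differ. They belong to the wide class of \emph{local solutions} \cite{MR15,Rou15}.

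Adam, Outrata and Roub\'\i\v cek \cite{AOR} studied identification and optimal control of such systems, with adhesive contact as their main application. They obtained a single-valued solution map by fixing a discretization, and they closed by doubting whether the continuous system, whose response is not unique, can meaningfully be controlled. In the continuous-time theory of optimal control one selects a solution concept and minimizes over pairs of loading and response, see \cite{Rin08,KT}. This supposes that the controller may choose the response. We address the question underneath: \emph{which outcomes can a loading enforce, whichever response the system chooses?}

There are two evident restrictions: $z$ cannot increase, and it must be stable when the load is removed. The aim of this paper is to show that, for the adhesive contact model of \cite{AOR}, there are essentially no others. We assume a homogeneous body, a smooth contact zone $\GC$, and a uniformly convex cohesive energy. The loading acts on an arbitrarily small part of the boundary away from $\GC$ and may be arbitrarily large. No smallness is imposed on the stiffness of the adhesive.
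\begin{itemize}
\item In dimensions $2$ and $3$, every history obeying the two restrictions is approximated by loadings with a \emph{unique} local solution, which has no jumps (Theorem~\ref{thm-approx}, Corollary~\ref{cor}). In particular, the optimistic and pessimistic infima of any $L^2$-continuous cost depending only on $z$ coincide.
\item In dimension $2$, with a gradient term, a quadratic cohesive energy and smooth parameters, the terminal state can be prescribed \emph{exactly} on any compact interior subarc of $\GC$. The target must be smooth, satisfy the natural boundary condition, lie strictly between $0$ and $1$, and be strictly stable. One finite set of actuators serves a whole neighborhood of the target (Theorem~\ref{thm-exact}).
\end{itemize}

Two obstacles have to be overcome. First, a load which brings the adhesive to its threshold may trigger a rupture. However, debonding is driven by the pointwise value of $|u|^2$ on $\GC$, whereas the destabilizing elastic interaction is measured by a weak norm of $u$. Concentrated or oscillating displacements separate the two effects. Second, elliptic smoothing allows a remote load to prescribe $u$ on $\GC$ only approximately. Exactness will come from irreversibility: we move two fronts along $\GC$ and freeze each point at the moment when it has the desired value. Only four scalar conditions must then hold exactly at each time.

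We know of no earlier controllability result for this quasistatic problem. The closest work is that of De Nitti and Shao \cite{DS} on a one-dimensional dynamic debonding model, where the control is carried by waves. Several of our tools are classical. The density lemma is a Runge theorem in the manner of Lax \cite{Lax}; such theorems were used to concentrate fields in \cite{Geb} and to control moving curves in \cite{GH}. The continuity and Gronwall estimates follow the convex theory of Mielke and Theil \cite{MT}. The use of obstacle problems and comparison for unidirectional flows is known, cf.\ \cite{AK}, and so is finite-time stability in sweeping processes, cf.\ \cite{GMR}.

The paper is organized as follows. Section~\ref{s-model} formulates the problem and its time discretization, and Section~\ref{s-aux} collects auxiliary facts. Approximate control is treated in Section~\ref{s-approx} and exact control in Section~\ref{s-exact}.

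\section{The adhesive contact problem and its time discretization}\label{s-model}

Our standing assumptions are:
\begin{itemize}
\item[(A1):] $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded connected Lipschitz domain and $\GD\subset\partial\Omega$ is nonempty and relatively open. The set $\GC\subset\partial\Omega\setminus\overline{\GD}$ is the closure of a relatively open set with Lipschitz (possibly empty) relative boundary, and $\partial\Omega$ is $C^\infty$ near $\GC$.
\item[(A2):] The tensor $\mathbb C$ of elastic moduli is constant, symmetric and positive definite on symmetric matrices. Moreover $\eps\ge0$, and $h\in C^2(\R)$ has bounded second derivative $h''\ge h_0>0$.
\item[(A3):] The toughness and the adhesive moduli $\pi=(\alpha,\kN,\kT)$ are continuous and positive on $\GC$, and $\alpha>h'(1)$.
\end{itemize}
The last inequality says that the intact adhesive does not debond without load. It holds for the function $h(z)=\frac12z^2-z$ used in \cite{AOR}.

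Let $n$ be the unit normal on $\GC$ oriented so that non-penetration reads $u\cdot n\ge0$, and let $\kappa=\kN n\otimes n+\kT(I-n\otimes n)$. Integrals without a domain and the norms $\|\cdot\|_p$ refer to $\GC$. Put
\[
H=\{v\in H^1(\Omega;\R^d)\,|\ v=0\text{ on }\GD\},\qquad b(u,v)=\int_\Omega\mathbb Ce(u):e(v)\dd x ,
\]
where $e(u)$ is the small-strain tensor. By Korn's inequality, $b$ is coercive on $H$. The model of \cite[Section 5]{AOR} is \eqref{biot} with
\[
\mathscr E(w,u,z)=\tfrac12b(u,u)+\int\Big(\tfrac12z\,\kappa u\cdot u+h(z)+\tfrac\eps2|\nabla z|^2\Big),\qquad
\mathscr R(\dot z)=\int\alpha|\dot z|,
\]
subject to $u\in w+H$ and to $u\cdot n\ge0$, $z\ge0$, $\dot z\le0$ on $\GC$. Here $\nabla z$ is the surface gradient. We let $Z=H^1(\GC)$ if $\eps>0$ and $Z=L^2(\GC)$ if $\eps=0$, with
\[
\|\zeta\|^2=\int\big(h_0\zeta^2+\eps|\nabla\zeta|^2\big).
\]
A \emph{state} is an element $z\in Z$ with $0\le z\le1$. A \emph{loading} is a Lipschitz map $w:[0,T]\to H^1(\Omega;\R^d)$ with $w(0)=0$. The loadings we construct take values in the space of \emph{actuators}
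\[
\Wa=C_c^\infty(O;\R^d).
\]
Here $O$ is any fixed ball centered on $\GD$ with $O\cap\partial\Omega\subset\GD$ and $\overline O\cap\GC=\emptyset$.

It is convenient to eliminate $u$. Let $u^w$ minimize $b(u,u)$ on $w+H$, and let $Fw$ be its trace on $\GC$. By boundary regularity, $F$ is bounded from $H^1(\Omega;\R^d)$ to every $C^k(\GC;\R^d)$. Fix a bounded linear extension $U\mapsto\hat U$ from $H^1(\GC;\R^d)$ to $H$. Put $U=Fw$ and substitute $u=u^w+v-\hat U$. Up to the term $\frac12b(u^w,u^w)$, which does not depend on $z$, minimization in $u$ yields
\begin{equation}\label{W}
W(U,z)=\min\Big\{\tfrac12b(v-\hat U,v-\hat U)+\tfrac12\int z\,\kappa v\cdot v\ \Big|\ v\in H,\ v\cdot n\ge0\text{ on }\GC\Big\}.
\end{equation}
The trace $u(U,z)$ of the minimizer is the displacement on $\GC$. It lies in $L^4$ because $d\le3$. The \emph{driving force} is $G(U,z)=\frac12\kappa u(U,z)\cdot u(U,z)\in L^2(\GC)$. Since $z$ is monotone in time, the dissipation can be included in the energy, and we put
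\[
\Phi(z)=\int\Big(h(z)-\alpha z+\tfrac\eps2|\nabla z|^2\Big),\qquad \I(t,z)=W(U(t),z)+\Phi(z),\qquad U(t)=Fw(t).
\]
For $g\in L^2(\GC)$ and a state $\tilde z$ define
\[
P(g,\tilde z)=\operatorname{argmin}\Big\{\Phi(z)+\int gz\ \Big|\ z\in Z,\ 0\le z\le\tilde z\Big\}.
\]
We call $z$ \emph{$g$-stable} if $P(g,z)=z$. The fractional-step scheme of \cite{AOR}, with step $\tau$ and without space discretization, then reads
\begin{equation}\label{scheme}
z^k=P\big(G(U(k\tau),z^{k-1}),\,z^{k-1}\big),\qquad k=1,\dots,T/\tau .
\end{equation}

A \emph{local solution} is a nonincreasing family of states $z(t)$ with given $z(0)$ for which there is a set $D\ni0$ of full measure such that
\begin{subequations}\label{local}
\begin{align}
&z(t)\text{ is $g(t)$-stable, where }g(t)=G(U(t),z(t)),&&t\in D,\label{S}\\
&\I(t_2,z(t_2))\le\I(t_1,z(t_1))+\int_{t_1}^{t_2}\partial_t\I(t,z(t))\dd t,&&t_1<t_2\text{ in }D.\label{EI}
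\end{align}
\end{subequations}
These are the semistability and the energy inequality of \cite{Rou15,MR15}, required only almost everywhere. We identify solutions which agree almost everywhere, and we use the continuous representative when there is one. If a solution is continuous in $Z$ up to $t_1$ from the left, a limit in \eqref{local} shows that it can be restarted at $t_1$ from that value. Unless stated otherwise, $z(0)=1$.

A $g$-stable state is $g'$-stable for every $g'\le g$. Since $G\ge0$, all states in \eqref{S} are $0$-stable, and we call such states \emph{admissible}. They satisfy $\Phi(z)\le\Phi(0)$, so they form a bounded set in $Z$. By (A3) we have $\Phi(y_+)\le\Phi(y)$ for all $y$. Hence a state is admissible if and only if
\begin{equation}\label{adm}
\int\big(\eps\nabla z\cdot\nabla\zeta+(h'(z)-\alpha)\zeta\big)\le0\qquad\text{for all }0\le\zeta\in Z .
\end{equation}
For $\eps=0$, every state is admissible.

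\begin{example}
Let $\Omega$ be an isotropic annulus, glued along the inner circle and loaded radially on the outer one so that $U(t)=tn$. Take $h(z)=\frac12z^2-z$, $\alpha=1$ and $\kN=2$. After a suitable scaling of $\mathbb C$, constant states have $W=t^2z/(1+3z)$ and $\Phi=\frac12z^2-2z$ per unit length. The state $1$ is stable for $t\le4$, and a jump from $1$ to $0$ satisfies \eqref{EI} for $t\ge\sqrt6$. A total rupture at any time in $[\sqrt6,4]$ is thus a local solution.
\end{example}

\section{Notation and auxiliary results}\label{s-aux}

For a traction $f$ on $\GC$, let $v_f\in H$ solve $b(v_f,v)=\int f\cdot v$ for all $v\in H$, and let $Sf$ be its trace. We write
\[
|f|_S^2=b(v_f,v_f)=\sup_{v\in H}\Big(2\int f\cdot v-b(v,v)\Big),\qquad\text{so that}\quad |f|_S\le C\|f\|_{4/3}.
\]
We use the standard regularity theory of the traction problem near a smooth boundary \cite{LM,Gru}, by which $S$ is locally a pseudodifferential operator of order $-1$. Thus $S:L^p(\GC)\to W^{1,p}(\GC)$ is bounded for $p=2,4$, and $S:L^4(\GC)\to C(\GC)$ is compact. For $J\Subset J'\subset\GC$ we have
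\begin{equation}\label{reg}
\|Sf\|_{H^{k+1}(J)}\le C\big(\|f\|_{H^k(J')}+\|f\|_2\big).
\end{equation}

We call the problem obtained by omitting the constraint $v\cdot n\ge0$ in \eqref{W} the \emph{open problem}, and denote its quantities by $W^\circ,u^\circ,G^\circ$. Then
\begin{equation}\label{open}
u^\circ+S(z\kappa u^\circ)=U .
\end{equation}
If $u^\circ(U,z)\cdot n\ge0$, both problems have the same minimizer at $(U,z)$, and hence the same energy, force and power.

Fix a number $\bar\kappa$ larger than the maxima of $\kN$ and $\kT$. Let $S_z$ be defined like $S$, with $\int z\kappa v_f\cdot v$ added to $b(v_f,v)$. The energy estimate and the identity $S_zf=S(f-z\kappa S_zf)$ give the first bound below, and $S_z=(I-S_zz\kappa)S$ gives the second:
\begin{equation}\label{Sz}
\|S_zf\|_\infty\le C_0\|f\|_4,\qquad \|S_zf\|_\infty\le C\|Sf\|_\infty .
\end{equation}
The constants are uniform for $0\le z\le1$ and measurable $0\le\kN,\kT\le\bar\kappa$. Moreover,
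\begin{equation}\label{res}
u^\circ(U,z)=U-S_z(z\kappa U),\qquad
u^\circ(U,z)-u^\circ(U,\tilde z)=-S_z\big((z-\tilde z)\kappa u^\circ(U,\tilde z)\big),
\end{equation}
and therefore
\begin{equation}\label{DG}
D_zG^\circ(U,z)\zeta=-\kappa u^\circ\cdot S_z(\zeta\kappa u^\circ).
\end{equation}

\begin{lemma}\label{runge}
For every $k$, every smooth vector field on $\GC$ is a $C^k$-limit of elements of $F\Wa$.
\end{lemma}
\begin{proof}
By the Hahn--Banach theorem, it suffices to show that a distribution $f$ on $\partial\Omega$ which is supported in $\GC$ and annihilates $F\Wa$ vanishes. For $f\in L^2$ and $w\in\Wa$, testing with $u^w-w$ gives $\langle f,Fw\rangle=-b(v_f,w)$. By transposition of the boundary regularity near $\GC$, the solution $v_f$ is defined for distributions as well. It is of class $H^1$ away from $\GC$, has traction $f$, and satisfies the same identity.

Thus $b(v_f,w)=0$ for all $w\in\Wa$. Since $v_f=0$ on $\GD$, its extension by zero solves $\operatorname{div}\mathbb Ce(v)=0$ in $O$. Solutions of this system are analytic. Hence $v_f$ vanishes in $O$, then in $\Omega$, and so $f=0$.
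\end{proof}

\begin{lemma}\label{lemP}
\begin{itemize}
\item[\rm(a)] If $c\ge0$, $g\le g'+h_0c$ and $\tilde z'\le\tilde z+c$, then $P(g',\tilde z')\le P(g,\tilde z)+c$.
\item[\rm(b)] $P(g,\tilde z)$ is the largest $g$-stable state below $\tilde z$. The maximum of two $g$-stable states is $g$-stable.
\item[\rm(c)] $P$ is continuous from $L^2\times Z$ to $Z$.
\item[\rm(d)] If admissible states $z_j\ge z$ converge to a state $z$ in $L^2$, then they converge in $Z$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $p,p'$ be the two minimizers in (a) and $\zeta=(p'-p-c)_+$. Then $p+\zeta$ and $p'-\zeta$ are feasible for the respective problems. The two variational inequalities give
\[
\|\zeta\|^2+h_0c\int\zeta\le\langle\Phi'(p')-\Phi'(p),\zeta\rangle\le\int(g-g')\zeta\le h_0c\int\zeta,
\]
so $\zeta=0$. Part (b) follows from (a) with $c=0$.

By uniform convexity, weak convergence $z_j\rightharpoonup z$ together with $\limsup\Phi(z_j)\le\Phi(z)$ implies strong convergence. This gives (d), because there $\Phi(z_j)\le\Phi(z)$. It also gives (c): if $(g_j,\tilde z_j)\to(g,\tilde z)$, the feasible points $\min\{P(g,\tilde z),\tilde z_j\}$ converge to $P(g,\tilde z)$ in $Z$, and weak limits of feasible points are feasible.
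\end{proof}

We next record two estimates for \eqref{W}, valid also for the open problem. Let $v_i$ be the minimizer for $(U_i,z_i)$, let $u_i$ be its trace, and put $\zeta=z_2-z_1$. Adding the two variational inequalities gives
\begin{equation}\label{lipu}
b(v_2-v_1,v_2-v_1)^{1/2}\le|\zeta\kappa u_1|_S+C\|U_2-U_1\|_{H^1(\GC)} .
\end{equation}
If $U_1=U_2=U$, then
\begin{equation}\label{semi}
-\tfrac12|\zeta\kappa u_1|_S^2\le W(U,z_2)-W(U,z_1)-\int G(U,z_1)\zeta\le0 .
\end{equation}
For the upper bound, use $v_1$ as a competitor. For the lower bound, expand the functional for $z_2$ around $v_1$ and use the variational inequality for $v_1$. The middle term is then at least $\int\zeta\kappa u_1\cdot(v_2-v_1)+\frac12b(v_2-v_1,v_2-v_1)$.

Note that $|\zeta\kappa u_1|_S\le C\|\zeta\|_2\|u_1\|_4$. Thus $W$ is continuously differentiable with respect to $(U,z)\in H^1\times L^2$, with $D_zW=G$ and $D_UW\,U'=-b(v-\hat U,\hat U')$. By the chain rule, for curves $z$ which are Lipschitz in $L^2$ the inequality \eqref{EI} is equivalent to
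\begin{equation}\label{E}
\Phi(z(t_2))-\Phi(z(t_1))+\int_{t_1}^{t_2}\!\!\int g\dot z\dd t\le0 .
\end{equation}

\begin{lemma}[Absence of ruptures]\label{nojump}
Let $z$ be a local solution of the contact problem or of the open problem, with displacement $u(t)$ on $\GC$. Assume
\begin{equation}\label{sub}
|\zeta\kappa u(t)|_S^2\le\tfrac12\|\zeta\|^2\qquad\text{for all }\zeta\in Z,\ t\in D .
\end{equation}
Then $z$ is Lipschitz in $Z$, and \eqref{S} and \eqref{E} hold at all times. The Lipschitz constant depends on the loading only through the norm of $U$ in $W^{1,\infty}(0,T;H^1(\GC))$.
\end{lemma}
\begin{proof}
Let $t_1<t_2$ lie in $D$ and $z_i=z(t_i)$. Stability gives $\langle\Phi'(z_1)+g(t_1),z_2-z_1\rangle\ge0$. Using \eqref{semi} and \eqref{sub}, then \eqref{EI}, and finally \eqref{lipu}, we obtain
\begin{align*}
\tfrac14\|z_2-z_1\|^2&\le\I(t_1,z_2)-\I(t_1,z_1)
\le\int_{t_1}^{t_2}\big(\partial_t\I(t,z(t))-\partial_t\I(t,z_2)\big)\dd t\\
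&\le C\int_{t_1}^{t_2}\|z(t)-z_2\|_2\dd t\le C(t_2-t_1)\|z_1-z_2\|_2 .
\end{align*}
The last step uses the monotonicity of $z$. The remaining claims follow by continuity and Lemma~\ref{lemP}(c).
\end{proof}

\section{Approximate control of the delamination history}\label{s-approx}

We first treat the open problem for loadings which may be large on $\GC$ but are concentrated. By \eqref{Sz} and \eqref{res}, $\|u^\circ\|_p\le C\|U\|_p$ for $p=4,\infty$. In view of \eqref{DG}, we can therefore fix $c_*>0$ such that
\begin{equation}\label{small}
\|U\|_\infty\|U\|_4\le c_*
\end{equation}
implies both \eqref{sub} for $u^\circ(U,z)$ and
\begin{equation}\label{contr}
\|G^\circ(U,z)-G^\circ(U,z')\|_\infty\le\tfrac12h_0\|z-z'\|_\infty
\end{equation}
for all states $z,z'$. This holds uniformly for $0\le\kN,\kT\le\bar\kappa$.

\begin{proposition}\label{prop}
Let $U(t)$ satisfy \eqref{small} for all $t$. Let $\pi',\pi''\in L^\infty(\GC;\R^3)$ have moduli in $[0,\bar\kappa]$, and let the initial state be admissible for both. Then the open problem for $\pi'$ has exactly one local solution $z$, and it is Lipschitz in $Z\cap L^\infty$. Whenever $\hat g\ge g(t)$ for all $t\in[t_1,t_2]$,
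\begin{equation}\label{sand}
P(\hat g,z(t_1))\le z(t_2)\le P(g(t_2),z(t_1)).
\end{equation}
The iterates $z^k$ of the open version of \eqref{scheme} for $\pi''$ satisfy
\begin{equation}\label{err}
\max_k\|z(k\tau)-z^k\|_\infty\le C\big(\tau+\|\pi'-\pi''\|_\infty\big).
\end{equation}
\end{proposition}
\begin{proof}
Let $z$ be any local solution. Lemma~\ref{nojump} applies to it, and the upper bound in \eqref{sand} follows from Lemma~\ref{lemP}(b).

For the lower bound put $y=P(\hat g,z(t_1))$, $z^+=\max\{z,y\}$ and $z^-=\min\{z,y\}$. The family $z^+(t)$ is nonincreasing and $g(t)$-stable. Summing the stability inequalities over a partition and refining it, we find that $z^+$ satisfies \eqref{E} with the opposite inequality. Since
\[
\Phi(z^+)+\Phi(z^-)=\Phi(z)+\Phi(y),\qquad \dot z^++\dot z^-=\dot z,
\]
the family $z^-$ satisfies \eqref{E}. As $z^-(t_1)=y$, $\dot z^-\le0$ and $g\le\hat g$, this gives
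\[
\Phi(z^-(t_2))+\int\hat g\,z^-(t_2)\le\Phi(y)+\int\hat g\,y .
\]
But $y$ is $\hat g$-stable. Hence $z^-(t_2)=y$, which proves \eqref{sand}.

By \eqref{contr} and monotonicity we may take $\hat g=g(t_1)+C(t_2-t_1)+\frac12h_0\|z(t_2)-z(t_1)\|_\infty$. Since $z(t_1)=P(g(t_1),z(t_1))$, Lemma~\ref{lemP}(a) shows that $z$ is Lipschitz in $L^\infty$.

Let $g^k$ be the force in the $k$th step of the scheme, with the difference of the two toughnesses absorbed in it. Put $d_k=\|z(k\tau)-z^k\|_\infty$. On the $k$th time interval,
\[
\|g(t)-g^k\|_\infty\le\tfrac12h_0d_{k-1}+C(\tau+\|\pi'-\pi''\|_\infty).
\]
By \eqref{sand} and Lemma~\ref{lemP}(a),
\[
d_k\le\max\big\{d_{k-1},\ \tfrac12d_{k-1}+C(\tau+\|\pi'-\pi''\|_\infty)\big\},\qquad d_0=0 .
\]
This proves \eqref{err}, and with it uniqueness.

For existence, take $\pi''=\pi'$, and put $g^0=0$ and $z^{-1}=z^0$. Since $z^{k-1}$ is $g^{k-1}$-stable,
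\[
\|z^k-z^{k-1}\|_\infty\le\tfrac12\|z^{k-1}-z^{k-2}\|_\infty+C\tau .
\]
The affine interpolants $z_\tau$ are thus uniformly Lipschitz in $L^\infty$. By Lemma~\ref{lemP}(b), the iterates with step $\tau/2$ satisfy \eqref{sand} between nodes. The preceding recursion then gives $\|z_\tau-z_{\tau/2}\|_\infty\le C\tau$. So $z_\tau$ converges uniformly along dyadic steps to a Lipschitz curve $z$ of states, which satisfies \eqref{S} by Lemma~\ref{lemP}(a).

Let $z^k$ be the iterate nearest to a time $t$. It is admissible and lies above $(z(t)-C\tau)_+$, whence $\Phi(z^k)\le\Phi((z(t)-C\tau)_+)$. With lower semicontinuity, this gives $\Phi(z^k)\to\Phi(z(t))$. Summing $\Phi(z^k)-\Phi(z^{k-1})+\int g^k(z^k-z^{k-1})\le0$ and passing to the limit gives \eqref{E}.
\end{proof}

Our loadings will consist of \emph{strokes}. A stroke with profile $U\in F\Wa$ is the loading $\lambda(t)U$, where $\lambda$ rises linearly from $0$ to $1$ and returns to $0$. Its duration is immaterial by rate independence. Elasticity has no maximum principle, so pulling at one place may close the contact at another. We prevent this by a small additional opening adapted to the current state. Put $\varrho=1/(8C_0\bar\kappa)$.

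\begin{lemma}\label{stroke}
For every $M$ there is $\theta_0>0$ with the following property. Let $\tilde z$ be admissible, let $0<\theta\le\theta_0$, and let $a\in C(\GC)$ satisfy $0\le a\le M$ and $\|a\|_4\le\varrho\theta$. Then some $U\in F\Wa$ satisfies \eqref{small} and
\begin{equation}\label{gap}
\|u^\circ(U,z)-(a+\theta)n\|_\infty\le\tfrac58\theta\qquad\text{for all states with }\|z-\tilde z\|_4\le\varrho .
\end{equation}
Let the stroke with profile $U$ start from an admissible $z'$ with $\|z'-\tilde z\|_4\le\varrho/3$. Then the contact problem has exactly one local solution. It is the solution of the open problem, and it stays within $\varrho/3$ of $z'$ in $L^4$.
\end{lemma}
\begin{proof}
The map $U\mapsto u^\circ(U,\tilde z)$ is an isomorphism of $C(\GC;\R^d)$. By Lemma~\ref{runge} we can choose $U\in F\Wa$ such that $\tilde u=u^\circ(U,\tilde z)$ is within $\theta/4$ of $(a+\theta)n$. For $\|z-\tilde z\|_4\le\varrho$, \eqref{res} gives
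\[
\|u^\circ(U,z)-\tilde u\|_\infty\le C_0\bar\kappa(\|a\|_4+2\theta\varrho)\le\tfrac38\theta,
\]
which proves \eqref{gap}. By \eqref{open}, $\|U\|_\infty\le C(M+\theta)$ and $\|U\|_4\le C\theta$. So \eqref{small} holds if $\theta_0$ is small.

Since $\tilde u\cdot n\ge0$, the open minimizer for $\tilde z$ is a competitor in \eqref{W} for every state $z$. Therefore
\[
0\le W^\circ(U,z)\le W(U,z)\le\tfrac12\bar\kappa\big(\|U\|_2^2+\|\tilde u\|_2^2\big)\le C\theta^2 .
\]
Both energies are positively $2$-homogeneous in $U$, so the integral in \eqref{EI} is at most $C\theta^2$ during the stroke. As $z'$ is admissible, every local solution of either problem satisfies
\[
\tfrac12\|z(t)-z'\|^2\le\Phi(z(t))-\Phi(z')\le C\theta^2 .
\]
Hence $\|z(t)-z'\|_4\le C\theta^{1/2}\le\varrho/3$ for small $\theta_0$. By \eqref{gap}, $u^\circ\cdot n\ge0$ along every such solution. The two problems thus have the same local solutions, and Proposition~\ref{prop} applies.
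\end{proof}

\begin{lemma}\label{reach}
Let $\bar z\le\tilde z$ be admissible states. Finite sequences of strokes from Lemma~\ref{stroke}, each adapted to the state at which it starts, lead from $\tilde z$ arbitrarily close to $\bar z$ in $Z$.
\end{lemma}
\begin{proof}
First let $\bar z=P(g,\tilde z)$ with $g$ continuous and positive. Take $0<3\eta<\min g$ and put $a=(2(g-2\eta)/\kN)^{1/2}$. For small $\theta$, cover $\GC$ by relatively open sets $O_1,\dots,O_m$ with continuous cut-off functions $0\le\chi_j\le1$ such that $\chi_j=1$ on $O_j$ and $\|a\chi_j\|_4\le\varrho\theta$. Apply the strokes for $a\chi_1,\dots,a\chi_m$ cyclically. If $\theta$ is small enough, \eqref{gap} shows that the driving force never exceeds $g$. It also shows that the force is at least $(g-3\eta)1_{O_j}$ at the peak of a stroke for $a\chi_j$.

By \eqref{sand}, all states of the process lie above $\bar z$. They decrease to a state $z_\infty$, and they converge in $Z$ by Lemma~\ref{lemP}(d). By Lemma~\ref{lemP}(c), $z_\infty$ is $(g-3\eta)1_{O_j}$-stable for every $j$. Let $(\varphi_j)$ be a smooth partition of unity subordinate to $(O_j)$. For $0\le\zeta\le z_\infty$ we then have
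\[
\langle\Phi'(z_\infty)+g-3\eta,\varphi_j\zeta\rangle\le0 .
\]
Summing over $j$ shows that $z_\infty$ is $(g-3\eta)$-stable. Consequently,
\[
\bar z\le z_\infty\le P(g-3\eta,\tilde z)\le\bar z+3\eta/h_0 .
\]
Thus $\bar z$ is approached from above in $L^2$ by states reached after finitely many strokes. By Lemma~\ref{lemP}(d), it is approached in $Z$.

For general $\bar z$, let $z_j$ minimize $\Phi(z)+\frac j2\|(z-\bar z)_+\|_2^2$ over $0\le z\le\tilde z$. The minimum is at most $\Phi(\bar z)$. Every weak limit therefore lies below $\bar z$ and has energy at most $\Phi(\bar z)$, so it equals $\bar z$ by admissibility. The convergence is strong by uniform convexity. Now $z_j=P(g_j,\tilde z)$ with $g_j=j(z_j-\bar z)_+\ge0$. It remains to approximate $g_j$ in $L^2$ by positive continuous functions and to use Lemma~\ref{lemP}(c).
\end{proof}

\begin{thm}[Approximate controllability]\label{thm-approx}
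Assume {\rm(A1)--(A3)}. Let $0<t_1<\dots<t_N\le T$, let $\bar z_1\ge\dots\ge\bar z_N$ be admissible states, and let $\delta>0$. There is a piecewise affine loading with values in $\Wa$ such that:
\begin{itemize}
\item[\rm(i)] The contact problem has exactly one local solution $z$. It is Lipschitz in $Z\cap L^\infty(\GC)$, and $\|z(t_i)-\bar z_i\|\le\delta$ for all $i$.
\item[\rm(ii)] For all $\pi',\pi''$ in an $L^\infty$-neighborhood of $\pi$, the local solution for $\pi'$ is unique. For small $\tau$, it and the iterates \eqref{scheme} for $\pi''$ satisfy \eqref{err}. In particular, the solution depends Lipschitz continuously on $\pi'$.
\end{itemize}
\end{thm}
\begin{proof}
We prove (i) by induction on $N$, starting from $t_0=0$ and $\bar z_0=1$. The state $\tilde z$ reached at $t_{N-1}$ can be made arbitrarily close to $\bar z_{N-1}$ in $Z$. By Lemma~\ref{lemP}(c), the admissible state $P(0,\min\{\tilde z,\bar z_N\})\le\tilde z$ is then arbitrarily close to $P(0,\bar z_N)=\bar z_N$. We approach it on $[t_{N-1},t_N]$ by Lemma~\ref{reach}, and keep the load zero afterwards. Uniqueness follows stroke by stroke from Lemma~\ref{stroke}, and regularity from Proposition~\ref{prop}.

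For (ii), note that Proposition~\ref{prop} applies to the open problem on $[0,T]$. If $\pi'$ is close to $\pi$, its solution starts each of the finitely many strokes within $\varrho/3$ of the state to which that stroke is adapted. Moreover, \eqref{gap} persists with $\frac34$ in place of $\frac58$. The second part of the proof of Lemma~\ref{stroke} then applies unchanged, so the open solution is the only local solution of the contact problem. By \eqref{err}, for small $\tau$ the open iterates also stay where $u^\circ\cdot n\ge0$. They therefore coincide with the iterates \eqref{scheme}.
\end{proof}

Let $\mathscr H\subset L^2((0,T)\times\GC)$ be the set of nonincreasing histories whose values are admissible for almost all times.

\begin{corol}\label{cor}
Assume {\rm(A1)--(A3)}. Then $\mathscr H$ is the closure of the set of all local solutions for all loadings, and the solutions from Theorem~\ref{thm-approx} are already dense in it. For every continuous functional $j$ on $L^2((0,T)\times\GC)$,
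\[
\inf_w\ \inf_z\ j(z)=\inf_w\ \sup_z\ j(z)=\inf_{\mathscr H}j .
\]
Here $w$ ranges over the loadings which have a local solution, and $z$ over the local solutions for $w$.
\end{corol}
\begin{proof}
Every local solution lies in $\mathscr H$. This set is closed, by \eqref{adm} and the boundedness of admissible states in $Z$. Given $\bar z\in\mathscr H$, apply the theorem with $\bar z_i=\bar z(t_i)$, at nodes leaving gaps of at most $\delta$ in $[0,T]$. By monotonicity,
\[
\|z(t)-\bar z(t)\|_1\le C\delta+\|\bar z_{i-1}-\bar z_i\|_1\qquad\text{for a.a.\ }t\in[t_{i-1},t_i].
\]
Integration gives a distance $O(\delta)$ in $L^1$, and hence $O(\delta^{1/2})$ in $L^2$. The identities follow because these solutions are unique.
\end{proof}

\begin{remark}[Tracking and identification]
For quadratic $h$, condition \eqref{adm} is linear and $\mathscr H$ is convex. The best achievable least-squares tracking of a history $z_{\mathrm d}$ is then the projection of $z_{\mathrm d}$ onto $\mathscr H$, although the governing system is nonconvex.

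For the loadings of Theorem~\ref{thm-approx} and observations which are Lipschitz in time, \eqref{err} and \eqref{lipu} show that the time-discrete least-squares objective of \cite{AOR} differs from the continuous one by $O(\tau)$, uniformly near $\pi$. On compact parameter sets in that neighborhood, cluster points of discrete minimizers thus solve the continuous identification problem.
\end{remark}

\section{Exact control of the terminal state in two dimensions}\label{s-exact}

We now add the assumption
\begin{itemize}
\item[(A4):] $d=2$, $\eps>0$, $h''\equiv h_0$, the parameters $\pi$ are $C^\infty$, and $\GC$ is an arc, identified with $[-\ell,\ell]$ by arclength.
\end{itemize}
Then $Z=H^1(\GC)$ is compactly embedded in $C(\GC)$. Consider a target $\bar z\in C^\infty(\GC)$ with
\begin{equation}\label{target}
0<\bar z<1,\qquad \bar z'(\pm\ell)=0,\qquad \bar g:=\alpha-h'(\bar z)+\eps\bar z''>0\quad\text{on }\GC .
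\end{equation}
The last condition is the strict form of \eqref{adm}. Fix $0<r_1<\ell$ and $\delta>0$, and closed intervals with $[-r_1,r_1]\Subset J\Subset J'\Subset(-\ell,\ell)$. By rate independence we may take $T=4$.

We first design an ideal process, marked by $\#$, as if $U$ could be prescribed freely. Put $Ly=\eps y''-h_0y$ and $\omega=(h_0/\eps)^{1/2}$. For $r\in[0,r_1]$ and $\psi\in H^1(\GC)$, let
\begin{equation}\label{T}
(\mathcal T_r\psi)(x)=\frac1{\eps\omega}\int_0^x\sinh(\omega(x-s))\,(s^2-r^2)_+\,\psi(s)\dd s .
\end{equation}
This function solves $Ly=(x^2-r^2)_+\psi$ and vanishes on $[-r,r]$. The map $r\mapsto(x^2-r^2)_+$ is continuous into $H^1$ and $C^1$ into $L^2$. Hence $(r,\psi)\mapsto\mathcal T_r\psi$ is continuous into $H^3$ and $C^1$ into $H^2$.

Take a smooth cut-off $0\le\chi\le1$, equal to $1$ near $J$ and to $0$ near $\pm\ell$. For $\sigma>0$ put
\[
Y_r=\sigma e^{-r}\big(\chi\,\mathcal T_r1+1-\chi\big),\qquad
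\psi_r^\#=\begin{cases}\sigma e^{-r}&\text{on }J,\\ LY_r/(x^2-r^2)&\text{outside }J.\end{cases}
\]
Then $\psi^\#$ is smooth in $(r,x)$, $Y_r=\mathcal T_r\psi_r^\#$ and $Y_r'(\pm\ell)=0$. Outside $J$, $\partial_rY_r$ is bounded above by a negative constant. Fix $\sigma$ so small that $Y_r\le\delta/2$, $\bar z+Y_r<1$ and $\bar g+(x^2-r^2)\psi_r^\#>0$. Define a state and a force by
\begin{align*}
z^\#&=(2-t)+(t-1)(\bar z+Y_0),&g^\#&=\alpha-h'(z^\#)+\eps(z^\#)''&&\text{for }t\in[1,2],\\
z^\#&=\bar z+Y_r,&g^\#&=\bar g+(x^2-r^2)\psi_r^\#&&\text{for }t=2+r/r_1\in[2,3].
\end{align*}
Both are continuous in $t$, and $g^\#>0$; on $[1,2]$ this holds because $g^\#$ is affine in $t$. During $[1,2]$ the whole arc debonds. During $[2,3]$ a frozen zone $[-r,r]$, on which $z^\#=\bar z$, spreads from the center.

The force determines only the size of the displacement, and we use its direction to secure stability. There are smooth unit fields $m_j$ on $\GC$ with $m_j\cdot n>0$ and $m_j\rightharpoonup0$ in $L^4$. Indeed, let $m_j$ alternate, on intervals of length $1/j$, between directions within $1/j$ of the two unit tangents, turning through $n$ on a set of measure at most $1/j$. The unit ball of $Z$ and the family $\{g^\#(t)\}$ are precompact in $C(\GC)$, and $S:L^4\to C$ is compact. So for every $\eta>0$ we can choose $m=m_j$ such that $V=(2g^\#)^{1/2}\kappa^{-1/2}m$ satisfies
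\begin{equation}\label{carrier}
V\cdot n>0,\qquad\tfrac12\kappa V\cdot V=g^\#,\qquad \|S(\zeta\kappa V)\|_\infty\le\eta\|\zeta\|\quad\text{for all }\zeta\in Z,\ t\in[1,3].
\end{equation}
The bound on $\|V\|_\infty$ does not depend on $m$. Finally, put
\[
U^\#=V+S(z^\#\kappa V),\qquad\text{so that}\qquad u(U^\#,z^\#)=u^\circ(U^\#,z^\#)=V .
\]

In general $U^\#(t)\notin F\Wa$. The next lemma is the central step. It shows that $U^\#$ can be replaced by a remote loading with no error in the frozen zone.

\begin{lemma}\label{sweep}
Let $\eta$ be sufficiently small. For every small $\nu>0$ there are a finite-dimensional space $\Wa_0\subset\Wa$ and a neighborhood $\mathscr N$ of $\bar z$ in $H^6(\GC)$ with the following property. For each $\hat z\in\mathscr N$ there are continuous curves $U^*:[1,3]\to F\Wa_0$ and $z^*:[1,3]\to Z$. On each of $[1,2]$ and $[2,3]$ they are $\nu$-close to $U^\#,z^\#$ as $C^1$ curves in $H^1(\GC)$. With $\mu^*=-\Phi'(z^*)-G^\circ(U^*,z^*)$, they satisfy
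\begin{itemize}
\item[\rm(a)] $\mu^*=0$ and $\dot z^*\le-c_0$ on $[1,2]$, where $c_0>0$ does not depend on $\nu$;
\item[\rm(b)] $\mu^*\ge0$, $\dot z^*\le0$ and $\langle\mu^*,\dot z^*\rangle=0$ on $[2,3]$;
\item[\rm(c)] $z^*(3)=\hat z$ on $[-r_1,r_1]$.
\end{itemize}
\end{lemma}
\begin{proof}
In Steps 1--4 we work on $[2,3]$ and index all curves by $r$.

\smallskip\noindent\emph{Step 1: function spaces.} Let $X^k(J)$ be the Banach algebra of functions in $H^1(\GC)$ whose restriction to $J$ lies in $H^k(J)$. For $k=1,2,3$ and positive $z$, the map
\begin{equation}\label{Gsmooth}
G^\circ:X^{k+1}(J')\times H^k(\GC)\to X^{k+1}(J)\qquad\text{is smooth.}
\end{equation}
Indeed, $u^\circ=U-S(z\kappa u^\circ)$ depends smoothly on $(U,z)$ in $C(\GC)$, hence in $H^1(\GC)$. Applying \eqref{reg} successively on nested intervals between $J'$ and $J$ gives the claim.

Every $f\in X^3(J)$ can be written as $f=A_rf+(x^2-r^2)Q_rf$, where
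\[
(A_rf)(x)=\frac{f(r)+f(-r)}2+\frac x2\int_{-1}^1f'(rs)\dd s
\]
is the affine interpolant at $\pm r$. For $x\in J$, the quotient is the divided difference
\[
(Q_rf)(x)=\int_{s_1,s_2\ge0,\ s_1+s_2\le1}f''\big(s_1x+s_2r-(1-s_1-s_2)r\big)\dd s_1\dd s_2 .
\]
Since $s_1^{-1/2}$ is integrable, Minkowski's inequality shows that $Q_r:X^3(J)\to H^1(\GC)$ and $\partial_rQ_r:X^4(J)\to H^1(\GC)$ are uniformly bounded for $r\in[0,r_1]$. By density, they are strongly continuous in $r$. The same holds for $A_r$.

\smallskip\noindent\emph{Step 2: four corrections.} Let $K_r=D_zG^\circ(U^\#_r,z_r^\#)$. By \eqref{DG}, \eqref{Sz}, \eqref{carrier} and \eqref{Gsmooth},
\[
\|K_r\zeta\|_\infty\le C\eta\|\zeta\|,\qquad\|K_r\zeta\|_{C^1(J)}\le M\|\zeta\| .
\]
Here and in Step 3, $C$ does not depend on $m$, whereas $M\ge1$ does. Put $\beta=\eta/M$. Take a smooth $0\le\chi_0\le1$ which equals $1$ on $[-1,1]$ and is supported in $[-2,2]$, and let
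\[
f_{r,1}=1,\qquad f_{r,2}=x\,\chi_0\big(x/(r+\beta)\big).
\]
Let $f_{r,3}$ and $f_{r,4}$ be fixed nonzero smooth nonnegative functions, independent of $r$ and $m$, supported to the right and to the left of $J$, respectively. Put
\[
V_{r,i}=\frac{f_{r,i}}{2g_r^\#}\,V_r,\qquad U^\#_{r,i}=V_{r,i}+S(z_r^\#\kappa V_{r,i}).
\]
Then $D_UG^\circ(U_r^\#,z_r^\#)U^\#_{r,i}=\kappa V_r\cdot V_{r,i}=f_{r,i}$. By \eqref{reg}, the five curves $U_r^\#,U^\#_{r,i}$ belong to
\[
\mathscr X=C([0,r_1];X^4(J'))\cap C^1([0,r_1];X^3(J')).
\]

Consider data $U_r,U_{r,1},\dots,U_{r,4}\in\mathscr X$ and $\hat z\in H^6$ near the ideal ones. For unknowns $(\psi,c)\in H^1(\GC)\times\R^4$ put
\[
z=\hat z+\mathcal T_r\psi,\qquad
f=G^\circ\Big(U_r+\sum_ic_iU_{r,i},\,z\Big)-\big(\alpha-h'(\hat z)+\eps\hat z''\big).
\]
We solve the system
\begin{equation}\label{system}
\psi-Q_rf=0,\qquad A_rf=0,\qquad z'(\ell)=z'(-\ell)=0,
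\end{equation}
whose left-hand side takes values in $H^1(\GC)\times\R^4$. For the ideal data, $(\psi_r^\#,0)$ is a solution.

As a function of $(r,\psi,c)$, $f$ is continuous into $X^4(J)$ and $C^1$ into $X^3(J)$. Its derivative in $(\psi,c)$ is locally bounded into $X^4(J)$. By Step 1, the left-hand side of \eqref{system} is therefore $C^1$ in $(r,\psi,c)$. It and its derivative are jointly continuous in these variables and the data.

\smallskip\noindent\emph{Step 3: invertibility.} The operator $\mathcal T_r:H^1\to H^2$ is compact. So the derivative of \eqref{system} in $(\psi,c)$ at the ideal solution is a compact perturbation of the identity, and it suffices to show that it is injective. Let $(\tilde\psi,\tilde c)$ be in its kernel, and put
\[
y=\mathcal T_r\tilde\psi,\qquad\tilde f=K_ry+\sum_i\tilde c_if_{r,i}.
\]
Then $A_r\tilde f=0$, $\tilde f=(x^2-r^2)\tilde\psi$ and $y'(\pm\ell)=0$. The first equation reads $\tilde c_1+\tilde c_2x=-A_rK_ry$. Hence
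\[
|\tilde c_1|+r|\tilde c_2|\le C\eta\|y\|,\qquad |\tilde c_2|\le M\|y\|,\qquad
\|\tilde c_2f_{r,2}\|_\infty\le2(r+\beta)|\tilde c_2|\le C\eta\|y\| .
\]
By \eqref{T}, the condition $y'(\ell)=0$ means $\int_r^\ell\cosh(\omega(\ell-s))\tilde f(s)\dd s=0$. This gives $|\tilde c_3|\le C\eta\|y\|$, and $\tilde c_4$ is bounded in the same way. Using \eqref{T} once more,
\[
\|y\|\le C\|\tilde f\|_\infty\le C\eta\|y\| .
\]
For small $\eta$ we get $y=0$, and then $\tilde c=0$ and $\tilde\psi=0$.

\smallskip\noindent\emph{Step 4: the moving fronts.} Apply the implicit function theorem along the compact interval $[0,r_1]$. For data near the ideal ones, \eqref{system} has a $C^1$ solution curve $(\psi_r,c_r)$, which tends to $(\psi_r^\#,0)$ in $C^1$ as the data tend to the ideal ones.

Bernstein polynomials in $r$ converge in $\mathscr X$, and smooth fields are dense in $X^4(J')$. By Lemma~\ref{runge}, we can thus choose the five curves once and for all in a finite-dimensional subspace of $F\Wa$, and let $\hat z$ vary in a neighborhood of $\bar z$. Put
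\[
U_r^*=U_r+\sum_ic_{r,i}U_{r,i},\qquad z_r^*=\hat z+\mathcal T_r\psi_r .
\]
Then (c) holds, and $\partial_rz_r^*=0$ on $[-r,r]$. By closeness to the ideal process, $\psi_r>0$ and $\partial_r\psi_r<0$ on $J$, and $\partial_rz_r^*<0$ outside $J$. On $J$, the function $(x^2-r^2)_+\psi_r$ is thus nonincreasing in $r$, and \eqref{T} gives $\partial_rz_r^*\le0$ there too.

By \eqref{system}, $f=(x^2-r^2)\psi_r$, and integration by parts in $\Phi'(z_r^*)$ produces no boundary terms. Therefore
\[
\mu_r^*=L\mathcal T_r\psi_r-f=(r^2-x^2)_+\,\psi_r\ge0 .
\]
This function is supported in $[-r,r]$, which proves (b).

\smallskip\noindent\emph{Step 5: the interval $[1,2]$.} Approximate $U^\#$ in $C^1([1,2];H^1(\GC))$ by a polynomial with coefficients in $F\Wa$. Add $(t-1)$ times a small element of $F\Wa$, so that the value at $t=2$ is the one from Step 4. All values of the resulting curve $U^*$ lie in a finite-dimensional space independent of $\hat z$.

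We have $\Phi'(z^\#)+G^\circ(U^\#,z^\#)=0$. For small $\eta$, the derivative of this expression in $z$ is coercive on $Z$, by \eqref{DG} and \eqref{carrier}. The implicit function theorem yields a $C^1$-close curve $z^*$ with $\mu^*=0$. By local uniqueness it joins the curve from Step 4, for which $\mu^*=0$ at $r=0$. Finally, $\dot z^\#=\bar z+Y_0-1<0$ gives (a).
\end{proof}

The curve $z^*$ does not start exactly at the initial state, and we have not yet excluded other responses. Both points are settled in the proof of the main result.

\begin{thm}[Exact controllability]\label{thm-exact}
Assume {\rm(A1)--(A4)}. Let $\bar z\in C^\infty(\GC)$ satisfy \eqref{target}, and let $0<r_1<\ell$ and $\delta>0$. There are actuators $w_1,\dots,w_N\in\Wa$ and a neighborhood $\mathscr N$ of $\bar z$ in $H^6(\GC)$ with the following property. For every $\hat z\in\mathscr N$ there are Lipschitz functions $a_i:[0,T]\to\R$, vanishing at $0$ and $T$, such that the contact problem with loading $\sum_ia_i(t)w_i$ has exactly one local solution $z$. It is Lipschitz in $H^1(\GC)$, and
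\[
z(T)=\hat z\ \text{ on }[-r_1,r_1],\qquad |z(T)-\hat z|\le\delta\ \text{ on }\GC .
\]
\end{thm}
\begin{proof}
Take the curves from Lemma~\ref{sweep}. Extend them and the ideal curves by constants to $[0,4]$, and put
\[
U(t)=\lambda(t)U^*(t),\qquad\lambda(t)=\min\{t,1,4-t\}.
\]
A linear right inverse of $F$ on $F\Wa_0$ turns this into a loading of the required form.

A local solution exists, because energetic solutions are local solutions. Their existence follows from \cite[Theorem~2.1.6]{MR15}: the energy is coercive and weakly lower semicontinuous, the power is weakly continuous and controlled by the energy, and the initial state is stable. Stability is preserved under $z_j\rightharpoonup z$ by means of the competitors $(\tilde z-\|z_j-z\|_\infty)_+$, as in \cite{MR06}. Let now $z$ be any local solution.

\smallskip\noindent\emph{Step 1: there is no rupture.} By \eqref{carrier}, $|\zeta\kappa V|_S^2\le C\eta\|\zeta\|^2$. Admissible states are bounded in $Z$, so \eqref{lipu} gives
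\[
\|u(U^*(t),z(t))-V(t)\|_2\le C(\sqrt\eta+\nu),\qquad t\in D.
\]
Since $Z\subset L^\infty$ and $u(t)=\lambda(t)u(U^*(t),z(t))$, it follows that
\[
|\zeta\kappa u(t)|_S\le C(\sqrt\eta+\nu)\|\zeta\|,
\]
with $C$ independent of $m$. We now fix $\eta$, and with it $m$, so that Lemma~\ref{sweep} applies and \eqref{sub} holds for all small $\nu$. By Lemma~\ref{nojump}, $z$ is Lipschitz in $Z$. Its Lipschitz constant and all constants below are independent of $\nu$.

\smallskip\noindent\emph{Step 2: a relative energy inequality.} Let $\I^\circ(t,y)=W^\circ(U(t),y)+\Phi(y)$. By \eqref{carrier} and continuity, there is $\gamma>0$ such that, for small $\nu$, every $y$ in the tube $\|y-z^\#(t)\|\le\gamma$ satisfies
\[
y>0,\qquad u^\circ(U^*(t),y)\cdot n>0,\qquad \tfrac12\|\zeta\|^2\le D^2\I^\circ(t,y)[\zeta,\zeta]\le\|\zeta\|^2 .
\]
Moreover, $D^3\I^\circ$ and $\partial_tD^2\I^\circ$ are bounded in the tube. As long as $z$ stays there, \eqref{S} and \eqref{E} say that
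\begin{equation}\label{compl}
\mu:=-D\I^\circ(t,z)\ge0,\qquad\dot z\le0,\qquad\langle\mu,\dot z\rangle=0 .
\end{equation}
Let $y$ be another Lipschitz curve in the tube satisfying \eqref{compl}, with multiplier $\mu_y$. The quantity
\[
e=\I^\circ(t,z)-\I^\circ(t,y)+\langle\mu_y,z-y\rangle
\]
is comparable to $\|z-y\|^2$. By \eqref{compl},
\[
\dot e=\partial_t\I^\circ(t,z)-\partial_t\I^\circ(t,y)-\partial_tD\I^\circ(t,y)[z-y]-D^2\I^\circ(t,y)[\dot y,z-y]+\langle\mu_y,\dot z\rangle .
\]
The first three terms together are $O(e)$, and the last one is nonpositive. Also, $-D^2\I^\circ(t,y)[z-y]=\mu-\mu_y+O(e)$ in $Z^*$. Hence
\begin{equation}\label{rel}
\dot e\le Ce+\langle\mu,\dot y\rangle\le Ce .
\end{equation}
The estimates below keep $z$ within $C\nu$ of $z^\#$. By continuity, $z$ therefore never leaves the tube if $\nu$ is small.

\smallskip\noindent\emph{Step 3: the initial error disappears in finite time.} We have $G^\circ(U^*(1),1)\le(1+C\nu)(\alpha-h'(1))$. So $y\equiv1$ satisfies \eqref{compl} up to a time $1-C\nu$, and $z=1$ until then by \eqref{rel}. The Lipschitz bound gives $\|z(1)-z^*(1)\|\le C\nu$.

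On $[1,2]$ take $y=z^*$. Since $\mu^*=0$ and $\mu\ge0$,
\[
\tfrac12\|z-z^*\|^2\le-\langle\mu,z-z^*\rangle\le\|z-z^*\|_\infty\langle\mu,1\rangle .
\]
Thus $\langle\mu,1\rangle\ge c\sqrt e$ with some $c>0$. Because $\dot z^*\le-c_0$, the first inequality in \eqref{rel} yields
\[
\dot e\le Ce-c_0c\sqrt e,\qquad e(1)\le C\nu^2 .
\]
For small $\nu$, $e$ decreases and vanishes after a time $O(\nu)$. In particular $z(2)=z^*(2)$.

\smallskip\noindent\emph{Step 4: conclusion.} The curve $z^*$ satisfies \eqref{compl} on $[2,3]$ by Lemma~\ref{sweep}(b). It does so on $[3,4]$ because it is constant and the driving force decreases. By \eqref{rel}, $z=z^*$ on $[2,4]$. The claims about $z(T)$ follow from Lemma~\ref{sweep}(c) and $0\le Y_{r_1}\le\delta/2$, once $\nu$ and $\mathscr N$ are small. Finally, any two local solutions stay in the tube, so they coincide by \eqref{rel}.
\end{proof}

\begin{remark}[Finitely many inputs]
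A finite covering shows that one finite set of actuators serves any $H^6$-compact family of smooth targets satisfying \eqref{target}. There is no conflict with the infinite dimension of the set of targets. The fronts convert the dependence of the inputs on time into the dependence of the terminal state on $x$.
\end{remark}

\section*{Concluding remarks}

In the model considered here, ruptures and non-uniqueness do not restrict which delamination histories can be enforced up to a small error. Whatever any local solution achieves under any loading is approximated under a loading for which all local solutions agree and the scheme \eqref{scheme} converges.

The price is the size of the loading. Lemma~\ref{runge} gives no bound on it, and it should be expected to grow rapidly with the accuracy, eventually beyond the range in which small strains are a good physical description. For the same reason, Corollary~\ref{cor} does not cover costs or constraints on $w$. The neighborhood and the constant in Theorem~\ref{thm-approx}(ii) depend on the loading.

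We have not proved exact controllability up to the end points of $\GC$, for $\eps=0$, or in three dimensions. In the last case a front is a curve, and our construction would require infinitely many conditions at each time. The purely adhesive case $h=0$ also remains open.

\end{document}
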